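# Online Uniform Sampling under Hard Budgets: Minimax-Optimal Algorithms for After-Study Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Online uniform sampling (OUS) spreads $b$ treatments over an unknown number of risk times, so that the treatment effect can be estimated after the study. Existing guarantees impose the budget only in expectation. We determine what it costs never to exceed it.

For a fixed cap $b$ and $N$ decision periods, the minimax error for the average effect over all risk times is of order $N^{-(2^b-1)/(2^{b+1}-1)}$ rather than $N^{-1/2}$. We obtain the minimax error up to absolute constants, jointly in $N$, $b$ and a prediction interval for the number of risk times. For large budgets we find the exact constant: a hard budget of $b$ is worth a soft budget of $b-\log_2\log_2N$.

We then treat arbitrary hard constraints on treatment sequences. Backward induction gives a design within an absolute factor of optimal. The only possible rates are $1,N^{-1/3},N^{-3/7},N^{-7/15},\dots$ and $N^{-1/2}$, and the resilience of an associated safety game determines which one applies.

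## 1 Introduction

A digital health trial must limit how often it interrupts a participant. It must also represent all the times at which the participant is at risk, without knowing how many there will be. Liao et al. [1] and Liu, Gan, Keyvanshokooh and Murphy [2] study this task, which the latter call *online uniform sampling* (OUS). Their budget is *soft*: it bounds the expected number of treatments per day. This lets every treatment probability stay positive, as standard after-study inference requires. It also means that a participant cannot be promised "at most three messages a day."

Such a promise has a statistical cost. Because of habituation, a third message need not act like a first. To learn about the times that follow $j$ messages, a trial must sometimes send message $j+1$. That creates new times to learn about, and the process continues until the cap stops it. We ask how accurate any trial can be under this constraint.

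**Contributions** We give two sets of results.

**First**, we solve the hard-budget problem, with lower bounds that cover all adaptive designs and all estimators. The optimal algorithm reserves the last $\log_2\log_2N$ or so treatments and *squares* its sampling rate each time it uses one. Theorem 3.2 gives the risk up to absolute constants, and Theorem 3.3 gives the exact constant for large budgets. For $b\ge2$, running a nearly uniform schedule until the cap is reached loses a power of $N$, however the schedule is scaled (Proposition 3.4).

| Error over $N$ periods | $b=1$ | $b=2$ | $b=3$ |
|---|---|---|---|
| Soft budget, optimal | $N^{-1/2}$ | $N^{-1/2}$ | $N^{-1/2}$ |
| Hard budget, optimal | $N^{-1/3}$ | $N^{-3/7}$ | $N^{-7/15}$ |
| Hard budget, lower bound for nearly uniform schedules | $N^{-1/3}$ | $N^{-2/5}$ | $N^{-3/7}$ |

**Second**, we allow any finite protocol. This includes waiting periods, minimum doses, and risk times that respond to treatment. We give a constant-factor approximation to the minimax design (Theorem 4.1) and classify all possible rates (Theorem 4.3).

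**Outline** Section 2 sets up the problem. Section 3 treats budgets and Section 4 treats general protocols. Section 5 applies the classification to common trial rules. The proofs are in the appendices.

### 1.1 Related Work

**Online Uniform Sampling** Liu et al. [2] prove competitive ratios for an objective that rewards spending and penalizes unequal probabilities. They also observe that the method of [1] can run out of budget early. We keep their adversarial risk times and prediction intervals, but measure performance by the error of the final estimate. The logarithmic cost of an unknown horizon in our bounds has a counterpart in online resource allocation [3].

**Design and Inference with Carryover** Our target follows the history-dependent effects of Boruvka et al. [4] and Bojinov and Shephard [5]. When a protocol forbids treatment, the usual response is to change the target, by conditioning on availability [4] or by comparing feasible rules [6]. Basse et al. [7] find minimax pulse designs under habituation for specified estimators. Karwa and Airoldi [8] study minimax design with constrained assignments under network interference. Ma et al. [9] characterize minimax off-policy evaluation in bandits for a given logging policy.

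In our problem the design itself determines how often positivity fails later. To our knowledge, the resulting minimax rates were not known.

**Repeated Squaring and Resilience** The exponents we find also occur in batched bandits [10, 11], for a different reason. The squaring recursion and its $\log\log N$ threshold are familiar from balanced allocations [12], and Lemma B.2 is a layered induction in that style.

Resilience of safety games is due to Dallal, Neider and Tabuada [13]; see also [14]. We show that it determines a statistical rate. Theorem 4.1 combines dynamic programming with Donoho's idea of a hardest one-dimensional subproblem [15]. Its weights resemble those of implicit exploration [16].

## 2 Problem Framework

### 2.1 OUS as an Estimation Problem

A study has $N$ consecutive decision periods, such as participant-days. The algorithm knows $N$, an integer budget $b\ge1$, and an integer prediction interval $[L,U]$ with $L\ge2b$.

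Before period $d$, the environment chooses the number of risk times $\tau_d\in[L,U]$. It is revealed when the period ends. At each risk time $i\le\tau_d$:

1. The environment chooses two hidden distributions on $[-1,1]$, with means $\mu_{d,i}(0)$ and $\mu_{d,i}(1)$.
2. The algorithm chooses a treatment $A_{d,i}\in\{0,1\}$ and observes a draw $Y_{d,i}$ from the corresponding distribution.

Both sides may randomize privately and use the whole observed past, including earlier periods. Write $K_{d,i}=\sum_{l<i}A_{d,l}$ for the running count. At the end, the algorithm outputs an estimate $\hat\theta$ of

$$\theta=\frac1N\sum_{d=1}^N\frac1{\tau_d}\sum_{i=1}^{\tau_d}\bigl(\mu_{d,i}(1)-\mu_{d,i}(0)\bigr).$$

**Remark 2.1.** As in [4, 5], effects are averaged along the histories that the trial produces, so $\theta$ depends on the design. Every risk time in a period has equal weight, which is the aim of OUS. Discarding the times after the cap would restore the rate $N^{-1/2}$, but for a target that omits them.

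The model also covers self-report prompts. There $\mu_{d,i}(0)=0$, and $\mu_{d,i}(1)$ is the participant's state, which earlier prompts may have changed. Then $\theta$ is the average state actually experienced. All lower bounds of Section 3 hold in this special case.

### 2.2 Soft and Hard Budgets

**Definition 2.2 (Minimax risk).** The risk of an algorithm is $R=\sup\,(\mathbb E(\hat\theta-\theta)^2)^{1/2}$, with the supremum over environments. Let $R_{\rm soft}$ be the infimum of $R$ subject to $\mathbb E\sum_iA_{d,i}\le b$ in every period and environment. Let $R_{\rm hard}$ be the infimum subject to $\sum_iA_{d,i}\le b$ almost surely.

### 2.3 The Prediction Interval

Put $m_i=L$ for $i\le L$ and $m_i=2i-1$ for $L<i\le U$. Define

$$\kappa=\sum_{i=1}^U\frac1{m_i}=1+\frac12\ln\frac UL+O(L^{-2}),\qquad w_i=\frac1{\kappa m_i}.$$

A perfect prediction gives $\kappa=1$. We will repeatedly use

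$$\sum_{i\le U}w_i=1,\qquad w_i\le\frac1L,\qquad\sum_{i\le\tau}m_i=\tau^2\quad(L\le\tau\le U).\tag{1}$$

## 3 Rate-Squaring Algorithm

With a soft budget one can treat with probability $bw_i$ throughout. With a hard budget, Algorithm 1 spends $k$ treatments at a steady rate and holds the other $r=b-k$ in reserve.

> **Algorithm 1: Rate Squaring**
>
> **Input:** $b$, $[L,U]$, $k\in\{0,\dots,b\}$, $q\in(0,1]$, and $\lambda\in(0,k)$ if $k\ge1$.
>
> 1. At risk time $i$ of period $d$, with $K=K_{d,i}$, treat with probability
> $$p_{d,i}=\begin{cases}\lambda w_i&K<k,\\ q^{2^{K-k}}w_i&k\le K<b,\\ 0&K=b.\end{cases}$$
> 2. Output the inverse probability weighted estimate below, clipped to $[-2,2]$:
> $$\frac1N\sum_d\frac1{\tau_d}\sum_{i\le\tau_d:\,K_{d,i}<b}\Bigl(\frac{A_{d,i}}{p_{d,i}}-\frac{1-A_{d,i}}{1-p_{d,i}}\Bigr)Y_{d,i}.$$

To see why squaring is needed, suppose that a fraction $s$ of the periods reaches some count. Estimating their contribution to within $R$ takes about $s^2/R^2$ further treatments. A fraction of about $s^2/(NR^2)$ therefore reaches the next count. The fraction that reaches the cap can be at most of order $R$, since its effects are never observed.

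We first record feasibility and a risk bound. Let $\rho=\exp(-(k-\lambda)^2/(2k))$. If $k=0$, set $\rho=1$ and omit the terms in $1/\lambda$.

**Lemma 3.1.** *Algorithm 1 obeys the hard budget, and $p_{d,i}\le1/2$. Given the earlier periods and $\tau_d$, period $d$ has at least $k+j$ treatments with probability at most $\rho q^{2^j-1}/j!$. With $\xi=\rho q^{2^r-1}$, the risk satisfies*

$$R\le\sqrt{\frac1N\Bigl(\frac\kappa\lambda+\frac{e\kappa\rho}q+\frac2L\Bigr)}+2\xi+2\sqrt{\frac\xi N}.$$

**Theorem 3.2.** *Let $n=\max\{2,N/\kappa\}$ and $\ell=\log_2\log_2n$, and define the effective budget*

$$\beta=(b-\ell)_++n^{-1/(2^{b+1}-1)}.$$

*For all $N,b\ge1$ and $U\ge L\ge2b$, with absolute implied constants,*

$$R_{\rm soft}^2\asymp\min\Bigl\{1,\frac\kappa{Nb}\Bigr\},\qquad R_{\rm hard}^2\asymp\min\Bigl\{1,\frac\kappa{N\beta}\Bigr\}.$$

*Algorithm 1 attains the second bound with $r=\min\{b,\lceil\ell\rceil\}$, $k=b-r$, $\lambda=k/2$ and $q=n^{-1/(2^{r+1}-1)}$.*

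For fixed $b$ and $N\ge\kappa$, this gives $R_{\rm hard}\asymp(\kappa/N)^{(2^b-1)/(2^{b+1}-1)}$. For bounded $U/L$, error $O(N^{-1/2})$ is possible if and only if $b\ge\log_2\log_2N-O(1)$. Above this threshold we obtain the exact constant.

**Theorem 3.3.** *Let $N\to\infty$ and $b/L\to0$, with $U/L$ bounded. Then $R_{\rm soft}^2\sim\kappa/(Nb)$. If also $b-\log_2\log_2N\to\infty$, then*

$$R_{\rm hard}^2\sim\frac{\kappa}{N\,(b-\log_2\log_2N)},$$

*and Algorithm 1 attains this value.*

The lower bounds use simple environments. The $\tau_d$ are i.i.d., every period follows the same response model, and past treatments matter only through the current count.

**Proposition 3.4.** *Fix $b,L,U$ and $D\ge1$. Suppose that, until it reaches the cap, a hard-budget algorithm always treats with conditional probability in $[p_N/D,\,p_N]$, for some deterministic $p_N$. Then its risk is $\Omega(N^{-b/(2b+1)})$.*

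This covers the schedules of [2] when they are rescaled by any factor and stopped at the cap.

**Remark 3.5 (Keeping all probabilities positive).** Remove the cap from Algorithm 1 and take $q=1/2$. The unclipped estimate is then unbiased, and the algorithm does not need $N$. By the tail bound in Lemma 3.1, with probability at least $1-\delta$ no period has more than $k+\lceil\log_2\log_2(2N/\delta)\rceil$ treatments.

## 4 Algorithm for General Protocols

A *protocol* $\Pi$ is a finite rooted tree that is traversed once per period. The algorithm sees the current node. Internal nodes are of two kinds.

- At an *environment node*, the environment chooses a child. This can encode a context, a risk level or an updated forecast.
- At a *decision node* $v$, the environment chooses a hidden distribution on $[-1,1]$, with mean $\mu_{d,v}(a)$, for each $a$ in a finite action set $\mathcal A$. The algorithm picks $a$ from a nonempty permitted set $\mathcal A(v)\subseteq\mathcal A$, observes a draw $Y$, and moves to the child $va$.

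The protocol specifies coefficients $c(v,a)$ for all actions, permitted or not. The target is

$$\theta=\frac1N\sum_d\ \sum_{v\text{ visited in period }d}\ \sum_{a\in\mathcal A}c(v,a)\,\mu_{d,v}(a).$$

We assume $0<\sum_v\sum_a|c(v,a)|\le1$ along every root-to-leaf path; the upper bound only fixes the scale. Let $R_\Pi$ be the minimax risk.

For $\Delta>0$ and a distribution $p$ supported on $\mathcal A(v)$, define

$$g_a(v,p)=\frac{c(v,a)}{|c(v,a)|+\Delta p_a},\qquad\phi(v,p)=\sum_{a\in\mathcal A}c(v,a)\,g_a(v,p),$$

with $0/0=0$. Let $V_\Delta$ be zero at leaves and the maximum over children at environment nodes. At decision nodes, let

$$V_\Delta(v)=\min_p\Bigl\{\phi(v,p)+\sum_{a\in\mathcal A(v)}p_aV_\Delta(va)\Bigr\}.\tag{2}$$

The root value lies in $(0,1]$ and is continuous and nonincreasing in $\Delta$. Hence there is a unique $\varepsilon_N>0$ with $V_{N\varepsilon_N}(\text{root})=\varepsilon_N$.

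> **Algorithm 2: Design by Backward Induction**
>
> **Input:** $\Pi$, $N$.
>
> 1. Find $\varepsilon_N$ by bisection and set $\Delta=N\varepsilon_N$.
> 2. At each decision node $v$, draw the action $A$ from a minimizer $p$ of (2).
> 3. Output $\hat\theta=\frac\Delta N\sum g_A(v,p)\,Y$, summed over all decisions in the study.

Each evaluation of $V_\Delta$ solves one convex problem on a simplex per decision node. Identical subtrees need to be solved only once.

**Theorem 4.1.** *For every protocol and every $N$, Algorithm 2 has risk at most $2\varepsilon_N+1/(2N)$. If $N\varepsilon_N\ge16$, then $R_\Pi\ge\varepsilon_N/15$. In particular, the risk of Algorithm 2 is at most $\max\{31R_\Pi,\,33/N\}$.*

To identify the rate, let $Q(v)=\{a:c(v,a)\ne0\}$. Call $v$ *blocked* if $Q(v)\not\subseteq\mathcal A(v)$.

**Definition 4.2 (Resilience, after [13, 14]).** Set $r(v)=\infty$ at leaves and $r(v)=0$ at blocked nodes. At environment nodes, take the minimum over children. At all other nodes, with $\min\emptyset=\infty$, set

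$$r(v)=\min\Bigl\{\max_{a\in\mathcal A(v)}r(va),\ 1+\min_{a\in Q(v)}r(va)\Bigr\}.$$

Think of a planner who chooses actions so as to avoid blocked nodes. An opponent controls the environment and may override the planner with actions in $Q(v)$. The resilience is the number of overrides needed to defeat the best planner.

**Theorem 4.3.** *Let $r$ be the resilience of the root. As $N\to\infty$, with constants depending on $\Pi$,*

$$R_\Pi\asymp\begin{cases}N^{-(2^r-1)/(2^{r+1}-1)}&r<\infty,\\ N^{-1/2}&r=\infty.\end{cases}$$

## 5 Examples

Take $T$ binary decisions per period, with the average treatment effect as the target.

**Caps and Waiting Periods** Suppose that the permitted sets of treatment times are closed under taking subsets, and that the smallest forbidden set has size $s$. Then $r=s-1$. A planner who never treats survives fewer overrides, while forcing the first $s-1$ times of a smallest forbidden set defeats every planner.

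Thus a cap of $b$ in every window of length greater than $b$ has the same exponent as a daily cap. A mandatory pause after each message, like the one-hour rule used in [2], has $r=1$. An average that includes the paused times can therefore be estimated at rate $N^{-1/3}$ and no faster.

**Spending the Whole Budget** Requiring exactly $b$ treatments forces the last decision. Hence $r=0$, and for fixed $T$ no design is uniformly consistent.

**Conclusion and Future Work** The cost of a hard budget is a reserve of $\log_2\log_2N$ treatments, and smaller budgets change the rate of estimation. Resilience plays the role of the budget for every other hard constraint. These are worst-case results, and we have not optimized the nonasymptotic constants or run experiments. Open questions include the exact constant for a fixed cap and the gain available from structural assumptions on habituation.

## A Two Auxiliary Lemmas

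A *tilted family* is a family of environments $P_\alpha$, $\alpha\in[-1,1]$, that differ only in their outcomes and have two properties.

- Each outcome is $\pm1$ with conditional mean $\alpha h$. The number $h\in[-1,1]$ is a function of the observed past, the current action and, in OUS, $\tau_d$.
- The target equals $\alpha Z$, where $Z\ge0$ is a function of the final transcript.

Write $I=\sum h^2$, summed over the observed outcomes.

**Lemma A.1.** *For an algorithm with risk $R$, a tilted family, $z>0$ and $y\ge0$,*

$$P_0(Z\ge z,\ I\le y)\le\frac{R\sqrt{e(1+y)}}z.$$

*Proof.* Take $\alpha=(1+y)^{-1/2}$. The likelihood ratios of $P_{\pm\alpha}$ to $P_0$ are $\Lambda_\pm=\prod(1\pm\alpha hY)$. On $\{I\le y\}$, Bernoulli's inequality gives

$$\Lambda_+\Lambda_-=\prod(1-\alpha^2h^2)\ge(1-\alpha^2)^y\ge1/e,$$

where $0^0=1$. Therefore

$$2\alpha ze^{-1/2}P_0(Z\ge z,I\le y)\le\mathbb E_0\Bigl[\sqrt{\Lambda_+\Lambda_-}\,\bigl(|\hat\theta-\alpha Z|+|\hat\theta+\alpha Z|\bigr)\Bigr]\le2R.$$

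The last step is Cauchy–Schwarz, using $\mathbb E_0[\Lambda_\pm(\hat\theta\mp\alpha Z)^2]\le R^2$ and $\mathbb E_0\Lambda_\mp=1$. ∎

**Lemma A.2.** *Let $X_1,\dots,X_N\in[0,1]$ be adapted to a filtration, with one-step conditional means $\bar X_d$.*

*(a) For $x>0$, $\ \mathbb P(\sum\bar X_d\ge x,\ \sum X_d\le x/2)\le e^{-x/8}$.*

*(b) If every $\bar X_d\le\xi$, then $\mathbb E(\sum X_d)^2\le N\xi+N^2\xi^2$.*

*Proof.* We have $e^{-t}\le1-(1-1/e)t$ on $[0,1]$, so $\exp\{(1-1/e)\sum\bar X_d-\sum X_d\}$ is a supermartingale. Markov's inequality and $1/2-1/e>1/8$ give (a). For (b), expand the square and condition on the past of the later factor. ∎

## B Proofs for Algorithm 1

### B.1 Proof of Lemma 3.1: Feasibility and Risk

The cap holds by construction, and $p_{d,i}\le b/L\le1/2$ by (1).

Condition on the earlier periods and $\tau_d$. Until it reaches $k$, the count is a sum of independent Bernoulli variables with total mean at most $\lambda$. By Bernstein's inequality it reaches $k$ with probability at most $\rho$. Given this, the next $j$ treatments occur at specified times $i_1<\dots<i_j$ with probability at most $\prod_{l=1}^jw_{i_l}q^{2^{l-1}}$. The sum over these times is at most $q^{2^j-1}/j!$, which proves the tail bound.

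The tail bound implies

$$\mathbb E\Bigl[\frac{\mathbf 1\{K_{d,i}<b\}}{p_{d,i}}\Bigr]\le\kappa m_i\Bigl(\frac1\lambda+\sum_{j\ge0}\frac{\rho q^{2^j-1}}{j!\,q^{2^j}}\Bigr)=\kappa m_i\Bigl(\frac1\lambda+\frac{e\rho}q\Bigr).$$

Clipping cannot increase the error. The errors at times with $K_{d,i}<b$ are martingale differences with conditional variance at most $(N\tau_d)^{-2}(1/p_{d,i}+2)$. Summing with (1) gives the first term of the risk bound.

The remaining times contribute at most $2F/N$ in absolute value, where $F$ counts the periods that reach the cap. Lemma A.2(b) gives the other two terms. ∎

The same variance calculation for $p_{d,i}=bw_i$, without a cap, shows that

$$R_{\rm soft}^2\le\frac1N\Bigl(\frac\kappa b+\frac2L\Bigr).\tag{3}$$

### B.2 Why Every Algorithm Needs a Reserve

Fix an algorithm with risk $R$, and put

$$\epsilon=\max\{R,1/N\},\qquad u=\frac{\kappa}{N\epsilon^2}.$$

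**The environments** With $m_{U+1}=\infty$, let $\nu(t)=t^2(m_t^{-2}-m_{t+1}^{-2})/\kappa$. This is nonnegative, is supported on $[L,U]$, and satisfies

$$\sum_{t\ge i}\frac{\nu(t)}{t^2}=\frac1{\kappa m_i^2}.\tag{4}$$

Multiplying (4) by $m_i$, summing over $i$ and using (1) shows that $\nu$ is a probability distribution.

A *cell* $\mathcal C$ is a set of pairs (risk time, count). Write $\chi_{d,i}=\mathbf 1\{(i,K_{d,i})\in\mathcal C\}$. Each cell defines a tilted family. The $\tau_d$ are i.i.d. from $\nu$, outcomes are $\pm1$, and

$$\mu_{d,i}(0)=0,\qquad\mu_{d,i}(1)=\alpha\,\frac{m_i}{2\tau_d}\,\chi_{d,i}.$$

For this family $Z=\frac1{2N}\sum_dX_d$ and $I=\sum_dI_d$, where

$$X_d=\sum_{i\le\tau_d}\frac{m_i\chi_{d,i}}{\tau_d^2}\in[0,1],\qquad I_d=\sum_{i\le\tau_d}\frac{m_i^2A_{d,i}\chi_{d,i}}{4\tau_d^2}.$$

The null law $P_0$ is the same for every cell.

**Extended runs** Under $P_0$, generate each period in two steps. First run the algorithm for all $U$ risk times against fair signs. Then draw $\tau_d$ independently and roll the algorithm back to its state after time $\tau_d$. This has the correct law, because neither the algorithm nor the null outcomes use $\tau_d$ in advance.

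From now on $A_{d,i}$ and $\chi_{d,i}$, for $i\le U$, refer to these *extended runs*. They satisfy the algorithm's budget, soft or hard, since an environment could follow $P_0$ before period $d$ and then choose $\tau_d=U$. By (4), the means of $X_d$ and $I_d$ given the past and the $d$th extended run are

$$\bar X_d=\sum_{i\le U}w_i\chi_{d,i},\qquad\bar I_d=\frac1{4\kappa}\sum_{i\le U}A_{d,i}\chi_{d,i}.\tag{5}$$

Let $W=\frac1N\sum_d\bar X_d$ be the average weight spent in the cell. Let $M=\frac1N\sum_d\sum_{i\le U}A_{d,i}\chi_{d,i}$ be the average number of treatments in it.

**Lemma B.1.** *For every cell, all $z,\delta>0$ and all $x\ge0$,*

$$P_0(W\ge z,\ M\le x)\le\delta+\frac{10}z\Bigl(\epsilon+\sqrt{\frac x{u\delta}}\Bigr).$$

*Proof.* Put $y=Nx/(\kappa\delta)$. We bound three events that together cover the event in question.

First, Lemma A.2(a) gives $P_0(W\ge z,Z<z/4)\le e^{-Nz/8}\le3/(Nz)\le3\epsilon/z$.

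Second, sum $I_d$ over those $d$ for which the first $d$ extended runs have at most $Nx$ treatments in the cell. By (5), this sum has mean at most $Nx/(4\kappa)$. It equals $I$ on $\{M\le x\}$, so $P_0(M\le x,I>y)\le\delta$.

Third, Lemma A.1 gives $P_0(Z\ge z/4,I\le y)\le7\epsilon\sqrt{1+y}/z$.

Add the three bounds and use $\epsilon^2y=x/(u\delta)$. ∎

Let $S(t,k)$ be the fraction of extended runs with at least $k$ treatments in their first $t$ risk times.

**Lemma B.2.** *Suppose the algorithm obeys the hard budget. Let $\eta\in(0,1/2]$, $0\le k\le b$ and $r=b-k$. Suppose that*

$$\sum_{i>t}w_i\ge\eta+\frac rL\qquad\text{and}\qquad P_0\bigl(S(t,k)\ge\eta\bigr)\ge\eta.$$

*Then $\epsilon\ge c_\eta(c_\eta\min\{1,u\})^{2^r-1}$, where $c_\eta=10^{-8}\eta^6$.*

*Proof.* Choose $t=t_0<t_1<\dots<t_{r+1}=U$ so that $(t_j,t_{j+1}]$ has $w$-weight at least $\eta2^{-j-1}$. A greedy choice works, since each of the first $r$ intervals overshoots by at most $1/L$.

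Put $\gamma=10^{-6}\eta^5$ and $v=\gamma\min\{1,u\}$. Define $s_0=\eta$ and $s_{j+1}=v\,32^{-j}s_j^2$. By induction,

$$s_{j+1}\le s_j/2,\qquad s_j=32^j\eta\,(v\eta/32)^{2^j-1}.$$

Let $E_j=\{S(t_j,k+j)\ge s_j\}$. By assumption $P_0(E_0)\ge\eta$, and the cap gives $P_0(E_{r+1})=0$.

Consider the cell $(t_j,t_{j+1}]\times\{k+j\}$ on the event $E_j\setminus E_{j+1}$. A run has at most one treatment in this cell, and any run that has one is counted by $S(t_{j+1},k+j+1)$. Hence $M\le s_{j+1}$. Also, a fraction at least $s_j-s_{j+1}\ge s_j/2$ of the runs has count $k+j$ throughout the interval. Hence $W\ge\eta2^{-j-2}s_j$.

Lemma B.1 with $\delta=\eta2^{-j-3}$ now gives

$$P_0(E_j\setminus E_{j+1})\le\eta2^{-j-3}+\frac{40\sqrt{8\gamma}}{\eta^{3/2}}\,2^{-j}+\frac{40\cdot2^j\epsilon}{\eta s_j}.$$

Sum over $0\le j\le r$. The left sides total at least $\eta$, and each of the first two terms on the right totals at most $\eta/4$. Thus $\eta/2\le80\cdot2^r\epsilon/(\eta s_r)$, and

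$$\epsilon\ge\frac{\eta^3}{160}\Bigl(\frac{v\eta}{32}\Bigr)^{2^r-1}.$$

This implies the claim. ∎

### B.3 Proof of Theorem 3.2: Minimax Risk

**Upper bounds** Clipping ensures $R\le4$, so the soft bound follows from (3).

For the hard bound, the stated parameters make each of $\rho=e^{-k/8}$, $1/\lambda$ and $1/L$ of order at most $1/(k+1)$. Moreover, $\xi\le\rho$ and $\xi^2=\rho^2/(nq)\le\rho\kappa/(Nq)$. Lemma 3.1 therefore gives

$$R^2=O\Bigl(\frac{\kappa}{N(k+1)q}\Bigr).$$

If $b\le\ell$, then $(k+1)q=\beta$. Otherwise $r=\lceil\ell\rceil$, so $q\ge1/2$ and $k+1\ge\max\{1,b-\ell\}\ge\beta/2$.

**Soft lower bound** Take the cell of all pairs. Then $Z=1/2$, and (5) gives $\mathbb E_0I\le Nb/(4\kappa)$. Markov's inequality and Lemma A.1 with $y=Nb/\kappa$ yield

$$R^2\ge\frac1{16e(1+Nb/\kappa)}.\tag{6}$$

This bound also applies to hard-budget algorithms.

**Hard lower bound** Suppose first that $R<1/N$. Then (6) forces $N=O(b)$, so $n=O(b)$. This implies $\beta=\Omega(b)$: for large $b$ we have $\ell\le b/2$, and for bounded $b$ we have $\beta\ge1/n=\Omega(1)$. In this case (6) already proves the claim.

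We may therefore assume $\epsilon=R$. Let $c=c_{1/4}$. If $\epsilon\ge c$ we are done, so assume $\epsilon<c$. Since $R^2=\kappa/(Nu)$, it remains to prove $u=O(\beta)$.

Put $k=\min\{b,\lfloor10^{-6}u\rfloor\}$. We check the hypotheses of Lemma B.2 with $\eta=1/4$. If $k=0$, they hold with $t=0$.

If $k\ge1$, let $t$ be the first time with $\sum_{i\le t}w_i\ge1/4$. The remaining weight is at least $3/4-1/L\ge1/4+(b-k)/L$. The cell $[1,t]\times\{0,\dots,k-1\}$ always has $M\le k$, and it has $W\ge1/8$ whenever $S(t,k)<1/2$. Lemma B.1 with $\delta=1/4$ gives

$$P_0\bigl(S(t,k)<1/2\bigr)\le\tfrac14+80(\epsilon+0.002)\le\tfrac34.$$

In both cases Lemma B.2 applies, and

$$\epsilon\ge c\,(c\min\{1,u\})^{2^{b-k}-1}.\tag{7}$$

Because $\epsilon<c$, we must have $k<b$, and hence $k=\lfloor10^{-6}u\rfloor$.

*Case $u<1$.* Here $k=0$. Squaring (7) and substituting $\epsilon^2=\kappa/(Nu)$ gives

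$$(cu)^{2^{b+1}-1}\le\min\Bigl\{1,\frac\kappa{cN}\Bigr\}\le\frac1{cn}.$$

Thus $u\le c^{-2}n^{-1/(2^{b+1}-1)}\le c^{-2}\beta$.

*Case $u\ge1$.* Here $\epsilon^2\le\min\{1/2,\kappa/N\}=1/n$, while (7) says $\epsilon\ge c^{2^{b-k}}$. Taking logarithms twice gives $b-k\ge\ell-C$ for an absolute constant $C$. Consequently

$$k\le(b-\ell)_++C,\qquad n^{-1/(2^{b+1}-1)}\ge2^{-2^{\ell-b}}\ge2^{-2^C}.$$

Hence $u\le10^6(k+1)=O(\beta)$. ∎

### B.4 Proof of Theorem 3.3: Exact Constant

Write $b^*=b-\log_2\log_2N$.

**Upper bounds** The soft bound is (3). For the hard bound, take $r=\lceil\log_2\log_2N\rceil$, $k=b-r$, $\lambda=k-k^{2/3}$ and $q=1/2$. Then $\lambda\sim k\sim b^*$, both $\rho$ and $1/L$ are $o(1/k)$, and $\xi\le2\rho/N$. Lemma 3.1 gives $R^2\le(1+o(1))\kappa/(Nb^*)$.

**Lower bounds** Fix $\delta\in(0,1)$.

- In the soft case, set $B=b$ and $k=\lceil bN^{1/4}\rceil$.
- In the hard case, set $B=k=\min\{b,\lceil(1+\delta)b^*\rceil\}$. By the upper bound, it suffices to consider algorithms with $R^2=O(1/(Nb^*))$.

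In both cases, use the tilted family of the cell $[1,U]\times\{0,\dots,k-1\}$.

*Step 1: $Z\to1/2$ in $P_0$-probability.* We have $Z\le1/2$ and, by (5),

$$\mathbb E_0[1-2Z]=\sum_iw_i\,\mathbb E_0S(i-1,k).\tag{8}$$

In the soft case this is at most $b/k\to0$, by Markov's inequality.

In the hard case, fix $\eta\in(0,1/2]$ and let $t$ be the last time with $\sum_{i>t}w_i\ge\eta+b/L$. Since $N\epsilon^2\to0$, eventually $u\ge1$ and $\epsilon\le N^{-1/2}$. If $P_0(S(t,k)\ge\eta)\ge\eta$, Lemma B.2 would give $b-k\ge\log_2\log_2N-O_\eta(1)$. For large $N$ this contradicts

$$b-k\le\max\{0,\ \log_2\log_2N-\delta b^*\}.$$

So eventually $\mathbb E_0S(t,k)\le2\eta$, and (8) is at most $3\eta+(b+1)/L$. As $\eta$ is arbitrary, (8) tends to zero.

*Step 2: information under the alternatives.* Fix $H>0$ and put $\sigma=(NB)^{-1/2}$. We claim that, uniformly over $|\alpha|\le H\sigma$,

$$\mathbb E_\alpha I\le(1+o(1))\frac{NB}{4\kappa}.\tag{9}$$

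A period has at most $k$ tilted outcomes. Given the past, its law under $P_\alpha$ therefore has $\chi^2$-divergence at most $(1+\alpha^2)^k-1=O(k\alpha^2)$ from its null law. Since $I_d\le k$, replacing the outcomes of period $d$ by fair signs changes $\mathbb EI_d$ by

$$O(|\alpha|k^{3/2})=O(HBN^{-1/8})=o(B).$$

After this replacement (5) applies and gives $\mathbb EI_d\le B/(4\kappa)$. In the hard case, this holds because a run has at most $k=B$ treatments in the cell. In the soft case, apply the budget to the environment that follows $P_\alpha$ before period $d$ and then uses $\tau_d=U$ and fair signs. As $\kappa$ is bounded, (9) follows.

The chain rule now gives $\mathrm{KL}(P_\alpha\|P_0)\le\alpha^2\mathbb E_\alpha I=O(H^2)$. Every event $E$ satisfies $P_\alpha(E)\ln(1/P_0(E))\le\mathrm{KL}(P_\alpha\|P_0)+\ln2$. Step 1 therefore implies that $P_\alpha(Z<(1-\delta)/2)\to0$, uniformly over $|\alpha|\le H\sigma$.

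*Step 3: estimating the tilt.* Let $\hat\alpha$ be $\hat\theta/Z$ clipped to $[-H\sigma,H\sigma]$, with $\hat\alpha=0$ if $Z=0$. Then

$$\sup_{|\alpha|\le H\sigma}\mathbb E_\alpha(\hat\alpha-\alpha)^2\le\frac{4R^2}{(1-\delta)^2}+o(\sigma^2).$$

We use the van Trees inequality [17] with a squared-cosine prior. It states that if a smooth positive likelihood on $[-x,x]$ has Fisher information at most $J$, then every estimator has maximum mean squared error at least $1/(J+\pi^2/x^2)$.

Our likelihood ratio is a positive polynomial in $\alpha$. Its score is a martingale with conditional variances $h^2/(1-\alpha^2h^2)$, so the Fisher information is at most $\mathbb E_\alpha I/(1-\alpha^2)$. By (9),

$$\frac{4NBR^2}{(1-\delta)^2}+o(1)\ge\Bigl(\frac{1+o(1)}{4\kappa}+\frac{\pi^2}{H^2}\Bigr)^{-1}.$$

Let $N\to\infty$, then $H\to\infty$, then $\delta\to0$. Since $B=b$ in the soft case and $B\le(1+\delta)b^*+1$ in the hard case, both lower bounds follow. ∎

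### B.5 Proof of Proposition 3.4: Nearly Uniform Schedules

Let $z=L/(2U^2)$. The cell $\{(1,0)\}$ has $Z\ge z$ and $\mathbb E_0I\le Np_N$. Markov's inequality and Lemma A.1 give $R=\Omega((1+Np_N)^{-1/2})$.

The cell $\{(b+1,b)\}$ is never treated. The transcript therefore has the same law under $P_1$, $P_{-1}$ and $P_0$, so $R\ge\mathbb E_0Z\ge z(p_N/D)^b$.

For every $p_N$, the larger of these two bounds is $\Omega(N^{-b/(2b+1)})$. ∎

## C Proofs for Algorithm 2

### C.1 Proof of Theorem 4.1: Approximation Guarantee

Let $\Delta=N\varepsilon_N$, and write $c_a=c(v,a)$ and $g_a=g_a(v,p)$. The definition of $g_a$ gives

$$|g_a|\le1,\qquad\Delta p_ag_a=c_a-|c_a|g_a,\qquad\Delta\sum_ap_ag_a^2\le\phi(v,p).\tag{10}$$

For any algorithm, let $p$ denote the conditional law of its next action given the observed transcript. This law does not depend on the environment, which cannot see the algorithm's private coins. Let $X_d\in[0,1]$ be the sum of $\phi(v,p)$ over the decisions in period $d$.

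**Upper bound** For Algorithm 2, backward induction in (2) shows that $X_d$ has conditional mean at most $V_\Delta(\text{root})=\varepsilon_N$ in every environment.

By (10), the conditional mean of $\Delta g_AY$ differs from $\sum_ac_a\mu_{d,v}(a)$ by at most $\phi(v,p)$. Its conditional second moment is at most $\Delta\phi(v,p)$. Thus $N(\hat\theta-\theta)$ is the sum of two parts: a martingale with variance at most $\Delta\,\mathbb E\sum X_d\le\Delta^2$, and a term bounded in absolute value by $\sum X_d$. Lemma A.2(b) gives

$$NR\le\Delta+\sqrt{\Delta^2+\Delta}\le2\Delta+\tfrac12.$$

**Lower bound** Fix any algorithm and suppose $\Delta\ge16$. Call period $d$ *active* if $\sum_{d'<d}X_{d'}<\Delta/2$. Define a tilted family as follows.

- At environment nodes, move to a child with the largest $V_\Delta$.
- In active periods, action $a$ has a $\pm1$ outcome with mean $\alpha g_a(v,p)$.
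- In all other periods, outcomes are fair signs.

Then $NZ$ is the sum of $X_d$ over the active periods, so $NZ\le\Delta/2+1\le\Delta$. By (10), $\mathbb E_0I\le\mathbb E_0[NZ]/\Delta\le1$. Hence $P_0(I>4)\le1/4$.

Backward induction shows that under $P_0$ each $X_d$ has conditional mean at least $\varepsilon_N$, whichever distributions $p$ the algorithm uses. If $Z<\varepsilon_N/2$, then every period is active and $\sum_dX_d<\Delta/2$. By Lemma A.2(a), this has probability at most $e^{-2}<1/4$.

Lemma A.1 now gives

$$\frac12\le P_0(Z\ge\varepsilon_N/2,\ I\le4)\le\frac{2R\sqrt{5e}}{\varepsilon_N},$$

so $R\ge\varepsilon_N/15$. The last assertion of the theorem follows by separating the cases $\Delta\ge16$ and $\Delta<16$. ∎

### C.2 Proof of Theorem 4.3: Classification

Constants in this proof depend only on $\Pi$. For $\Delta\ge1$, put $G(v)=1+\Delta V_\Delta(v)\in[1,2\Delta]$. We show by induction from the leaves that

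$$G(v)\asymp\Delta^{2^{-r(v)}},\tag{11}$$

where $2^{-\infty}=0$. This is immediate at leaves and environment nodes. At a decision node, (2) becomes

$$G(v)=\min_p\Bigl\{\sum_{a\in Q(v)}\frac{\Delta c_a^2}{|c_a|+\Delta p_a}+\sum_{a\in\mathcal A(v)}p_aG(va)\Bigr\}.$$

If $v$ is blocked, a forbidden action in $Q(v)$ contributes $\Delta|c_a|$, so $G(v)\asymp\Delta$. Otherwise put

$$\Gamma=\max\Bigl\{\min_{a\in\mathcal A(v)}G(va),\ \max_{a\in Q(v)}\sqrt{G(va)}\Bigr\},$$

omitting the second entry if $Q(v)$ is empty. The induction hypothesis and Definition 4.2 give $\Gamma\asymp\Delta^{2^{-r(v)}}$. It remains to show that $G(v)\asymp\Gamma$.

**Upper bound** Give each $a\in Q(v)$ probability $1/(|\mathcal A|\sqrt{G(va)})$. Add the remaining probability to a permitted action that minimizes $G(va)$. The two sums are then at most $|\mathcal A|\Gamma$ and $2\Gamma$.

**Lower bound** The second sum is always at least $\min_{a\in\mathcal A(v)}G(va)$. Now fix $a\in Q(v)$. If $p_a\ge G(va)^{-1/2}$, the second sum is at least $\sqrt{G(va)}$. If not, then since $G(va)\le2\Delta$, the first sum is at least

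$$\frac{\Delta c_a^2}{1+\Delta G(va)^{-1/2}}\ge\frac{c_a^2}3\sqrt{G(va)}.$$

This proves (11).

**The rate** Every path has a nonzero coefficient, so $\Delta V_\Delta(\text{root})=\Omega(1)$ for $\Delta\ge1$. Together with (11), this gives $V_\Delta(\text{root})\asymp\Delta^{-1+2^{-r}}$. The solution of $\Delta=NV_\Delta(\text{root})$ tends to infinity with $N$, and so satisfies $\Delta\asymp N^{1/(2-2^{-r})}$. By Theorem 4.1,

$$R_\Pi\asymp\frac\Delta N\asymp N^{-(1-2^{-r})/(2-2^{-r})},$$

which is the stated rate for both finite and infinite $r$. ∎
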